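# Over-Squashing in Nonexpansive Graph Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network over-squashes when its output at one node barely responds to the input at another. This effect has been related to curvature, effective resistance and commute time. The resulting estimates give conditions under which a network must fail, but no graph quantity has been shown to determine the depth that is both necessary and sufficient.

We find such a quantity for networks with linear aggregation and nonexpansive layers. It is the value $\tau(u,v)$ of an explicit convex flow problem. On every graph, the number of one-hop layers needed to transmit a constant fraction of a signal from $u$ to $v$ equals $\tau(u,v)$ up to absolute constants. The same quantity determines the depth needed to mix two features, and its maximum determines the depth needed for universal approximation. It never exceeds the commute time and can be exponentially smaller. Finally, we show that polynomial filters reduce the number of communication rounds at most quadratically, and that for lazy diffusions they always achieve this reduction up to logarithmic factors.

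## 1 Introduction

Most neural networks on graphs alternate two operations. A linear filter exchanges features between neighboring nodes, and a nonlinear map then processes the features at each node. Many tasks require distant nodes to interact, which leads to a basic question. How many layers does a network need before the input at a node $u$ can substantially affect the output at a node $v$?

The graph distance is a lower bound, but Alon and Yahav [2] observed that networks of this depth often fail, and they called the phenomenon *over-squashing*. Topping et al. [20] measured it by the Jacobian of the output at $v$ with respect to the input at $u$, which they bounded by powers of the normalized adjacency matrix. Later work connected it to effective resistance [7] and commute time [12, 13]. These estimates are not accompanied by networks that attain them, so they leave open which quantity is the right one.

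The question requires a normalization, since large weights can magnify any nonzero response. We require every layer to be nonexpansive, that is, 1-Lipschitz in the Euclidean norm. This condition underlies the stability of scattering transforms [9, 18] and of certifiably robust classifiers [3]. Equivalently, we allow arbitrary weights and measure the response relative to the product of the Lipschitz constants of the layers.

### 1.1 Contributions and Main Results

Let $A$ be the aggregation matrix, which may be any real symmetric matrix of norm at most one. We define the *transfer time* by

$$
\tau(u,v):=\min\Big\{\|(I-A^2)^{1/2}N\|_*^2+\|N\|_*\;:\;N^T=-N,\ \operatorname{diag}(AN-NA)=e_v-e_u\Big\},\tag{1}
$$

where $\|\cdot\|_*$ is the nuclear norm. For $0<s<1$, let $L_s(u,v)$ be the least number of one-hop layers with which a nonexpansive network attains sensitivity $s$ from $u$ to $v$. Our main result is

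$$
\frac45\,s^2\,\tau(u,v)\;\le\;L_s(u,v)\;\le\;\left\lceil\frac{576\,\tau(u,v)}{(1-s)^2}\right\rceil .\tag{2}
$$

The lower bound holds for every width and every choice of nonlinearities. The network in the upper bound has width linear in the number of nodes. If the nodes carry distinct labels, it can be approximated by a spectrally normalized ReLU network with shared weights.

For the normalized adjacency matrix, we show that $\tau(u,v)$ lies between $(\operatorname{dist}(u,v)-1)^2$ and the commute time. On graphs of bounded degree it has the order of the squared distance. Thus one-hop networks never transport signals faster than diffusion on a line, yet they cross a binary tree exponentially faster than a random walk does.

We then allow polynomial filters and charge a filter of degree $K$ for $K$ rounds of communication. At least $s\sqrt\tau/9$ rounds are necessary. When the spectrum of $A$ is bounded away from $-1$, order $\sqrt\tau$ rounds also suffice, up to logarithmic factors.

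### 1.2 Notation and Organization

Let $V$ be a set of $n$ nodes, and let $u\ne v$ be two of them. The matrix $A\in\mathbb R^{V\times V}$ is symmetric, $\|A\|_{\rm op}\le1$, and its nonzero entries form a connected graph. We put $R:=(I-A^2)^{1/2}$ and $[X,Y]:=XY-YX$. The vector of diagonal entries of $X$ is $\operatorname{diag}X$. A function on $V$ is identified with a diagonal matrix when it occurs in a matrix product.

A signal with $c$ channels is a matrix $z\in\mathbb R^{V\times c}$ with rows $z(x)$ and Frobenius norm $\|z\|$. Its *mass* is the vector $|z|^2:=(|z(x)|^2)_{x\in V}$. Inequalities between vectors are entrywise. We often use $\|XY\|_*\le\|X\|\,\|Y\|$.

Section 2 defines the networks and discusses the transfer time. Section 3 gives examples and reviews earlier work. Section 4 treats one-hop networks, Section 5 treats polynomial filters, and Section 6 concludes. The longer proofs are in the appendices.

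## 2 Definitions

### 2.1 Filters and Networks

A matrix polynomial $p(\lambda)=\sum_{k=0}^K\lambda^kC_k$ defines a *filter*

$$
Wz:=\sum_{k=0}^KA^kzC_k .
$$

We always require $\|p(\lambda)\|_{\rm op}\le1$ for $\lambda\in[-1,1]$. This says that the filter is nonexpansive for every symmetric aggregation matrix of norm at most one. A filter with $K\le1$ is *one-hop*. By convexity, the requirement then reduces to $\|C_0\pm C_1\|_{\rm op}\le1$.

We identify one complex channel with two real channels. A scalar complex polynomial bounded by one on $[-1,1]$ therefore defines a filter. Direct sums and adjoints of filters are also filters.

A *pointwise map* has the form $z\mapsto(\varphi_x(z(x)))_{x\in V}$, where each $\varphi_x$ is 1-Lipschitz. The maps $\varphi_x$ may depend on the node; shared weights are treated in Section 4.3. A *network* is a composition

$$
\Phi=\varphi_L\circ W_L\circ\cdots\circ\varphi_1\circ W_1\circ\varphi_0
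$$

of filters and pointwise maps, with arbitrary numbers of channels. It has $L$ *layers*, and its number of *rounds* is the sum of the degrees of its filters. We call it *linear* if its pointwise maps are linear. The adjoint of a linear network is a linear network with the same numbers of layers and rounds.

**Definition 1.** The *sensitivity* of $\Phi$ from $u$ to $v$ is

$$
\sup\frac{|\Phi(f)(v)-\Phi(f')(v)|}{\|f-f'\|},
$$

where the supremum is over inputs $f\ne f'$ that differ only at $u$.

A one-hop filter loses energy in proportion to the roughness of the message it sends.

**Lemma 1.** *Every one-hop filter satisfies $\|Wz\|^2+\|RzC_1\|^2\le\|z\|^2$.*

*Proof.* For a row vector $y$ and $|\lambda|\le1$,

$$
|y(C_0+\lambda C_1)|^2+(1-\lambda^2)|yC_1|^2=\tfrac{1+\lambda}2|y(C_0+C_1)|^2+\tfrac{1-\lambda}2|y(C_0-C_1)|^2\le|y|^2 .
$$

Apply this to the rows of $z$ in an eigenbasis of $A$ and sum. ∎

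**Lemma 2.** *For every network $\Phi$ and inputs $f,f'$, there is a linear network $\Gamma$ with the same filters such that $\Gamma(f-f')=\Phi(f)-\Phi(f')$.*

*Proof.* Run $\Phi$ on both inputs. At each node and each pointwise map, the outgoing difference is no longer than the incoming difference. Some linear contraction therefore sends the incoming difference to the outgoing one. Use these contractions as the pointwise maps of $\Gamma$. ∎

**Remark 1.** Suppose the filters and pointwise maps satisfy the above bounds with constants whose product is $C$. Dividing by these constants and conjugating the pointwise maps by dilations writes the composition as $C$ times a network in our sense. Our lower bounds then apply to its sensitivity divided by $C$.

**Remark 2.** One may prefer to require nonexpansiveness only for the given matrix $A$. For one-hop filters, this amounts to replacing $A$ by the affine function of $A$ whose extreme eigenvalues are $\pm1$. Section 4 applies to that matrix as well.

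### 2.2 The Transfer Time

For a real antisymmetric matrix $N$, let

$$
\partial N:=\operatorname{diag}[A,N],\qquad\text{so that}\qquad(\partial N)(x)=\sum_y2A_{yx}N_{yx}.
$$

We call $N$ *feasible* if $\partial N=e_v-e_u$. This means that the numbers $2A_{yx}N_{yx}$ form a unit flow from $u$ to $v$.

Formula (1) minimizes $\|RN\|_*^2+\|N\|_*$ over feasible $N$. It resembles Thomson's principle for effective resistance, with a matrix norm in place of a sum over edges, and it can be written as a semidefinite program. Connectedness ensures feasibility, and the minimum is attained. Since $\|\partial N\|_1\le2\|N\|_*$, we have $\tau(u,v)\ge1$. We write $\tau$ when the pair is fixed.

## 3 Examples and Relationship to Prior Work

### 3.1 Undirected Graphs

Consider a graph with symmetric weights $w_{xy}\ge0$ and degrees $d_x=\sum_yw_{xy}$. Let $A_{xy}=w_{xy}/\sqrt{d_xd_y}$. Let $(X_i)$ be the random walk with transition matrix $P_{xy}=w_{xy}/d_x$, and let $\operatorname{com}(u,v)$ be its commute time.

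**Proposition 1.** *In this setting the following hold.*

1. *Suppose that $\operatorname{Var}(g(X_1)\mid X_0=x)\le1$ for all $x$, and let $h=(g+Pg)/2$. Then $\tau\ge(h(v)-h(u))^2$. In particular, $\tau\ge(\operatorname{dist}(u,v)-1)^2$.*
2. *$\tau\le\operatorname{com}(u,v)$.*
3. *For every path $x_0,\dots,x_k$ from $u$ to $v$, we have $\tau\le2\big(\sum_i1/A_{x_ix_{i+1}}\big)^2$.*

For an unweighted graph of maximum degree $d_{\max}$, the third part gives $\tau\le2d_{\max}^2\operatorname{dist}(u,v)^2$. The table lists orders of magnitude. Appendix A proves the proposition and verifies the column for $\tau$.

| Graph and pair | Distance | $\tau$ | Commute time |
|---|---|---|---|
| Path on $n$ nodes, endpoints | $n$ | $n^2$ | $n^2$ |
| Binary tree of height $k$, farthest leaves | $k$ | $k^2$ | $k2^k$ |
| $m\times m\times m$ grid, opposite corners | $m$ | $m^2$ | $m^3$ |
| Complete graph on $n$ nodes | $1$ | $n$ | $n$ |
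| Two $m$-cliques joined by an edge, opposite sides | $1$ | $m^2$ | $m^2$ |

In view of (2), neither distance nor commute time determines the required depth.

### 3.2 Bounds on Over-Squashing

The bounds in [7, 20] estimate the Jacobian by a sum over walks. The paper [12] relates Jacobians to commute time under a probabilistic model for the activations. The closest result is in [13], which measures the mixing of two features by a mixed second derivative. For bounded weights, it derives a necessary depth in terms of commute time.

Estimates that sum absolute values over walks charge $\|C_0\|_{\rm op}+\|C_1\|_{\rm op}$ for a layer, and this can exceed the norm of the layer. Our construction uses the filters $(I+itA)/\sqrt{1+t^2}$, for which that charge is $(1+|t|)/\sqrt{1+t^2}>1$ when $t\ne0$. It is therefore consistent with the earlier bounds. Antisymmetric and unitary layers were proposed for long-range propagation in [15, 16]. Theorem 2 shows that one-hop filters of this type attain the optimal depth on every graph, up to constants.

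### 3.3 Lipschitz Networks and Related Techniques

Anil et al. [3] asked whether spectrally normalized GroupSort networks are universal. Goujon [14] and Murari et al. [19] recently proved universality for fully connected ReLU networks, and [19] covers GroupSort as well. Depth under this constraint is studied in [21]. We use the ReLU theorem for the computation inside a node, and we count communication between nodes.

Our lower bound sums energy losses over layers, as in the analysis of scattering transforms by Mallat [18] and, on general measure spaces, by Chew et al. [9]. Our upper bounds reuse a small auxiliary state many times and then omit it from the input. This device comes from Belovs and Yolcu's treatment of the quantum adversary bound [6], and running different operations at different rates appears in [5]. The main additional difficulty is that one-hop filters dissipate energy, which we handle in Lemma 6.

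Formula (1) is related to the flow formula for Connes' spectral distance [10]. The quadratic saving in Section 5 parallels that of quantum walks on electric networks [4]. The factorization in Appendix E follows a standard method for operator Bernstein inequalities [1].

## 4 One-Hop Networks

### 4.1 Sensitivity

**Theorem 1.** *If a network with $L$ one-hop layers has sensitivity $s$ from $u$ to $v$, then $L\ge\frac45s^2\tau(u,v)$.*

The proof, given in Appendix B, pairs the forward signal with a backward signal started at $v$. Their products form a feasible matrix, and Lemma 1 bounds its cost. The next theorem is the converse.

**Theorem 2.** *Let $0<\varepsilon<1$, and let $L\ge576\,\tau(u,v)/\varepsilon^2$ be an integer. There is a linear network with $L$ one-hop layers and at most $2n+3$ channels that maps every one-channel signal $f$ to $(1-\varepsilon)f(u)e_v$.*

This is proved in Appendix C. Together, the two theorems give (2).

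### 4.2 Mixing and Universal Approximation

A Lipschitz bound does not control second derivatives, so we use a finite-difference version of the mixing in [13]. The *mixing* of $u$ and $v$ under $\Phi$ is

$$
\sup\frac{\|\Phi(f+a+b)-\Phi(f+a)-\Phi(f+b)+\Phi(f)\|}{\|a\|}.
$$

Here $f$ is arbitrary, $a$ is supported at $u$, $b$ is supported at $v$, and $\|a\|=\|b\|>0$.

**Corollary 1.** *A one-hop network with mixing $m$ has at least $m^4\tau/40$ layers. Some one-hop network with $\lceil2304\,\tau\rceil$ layers has mixing at least $1/\sqrt2$.*

Let $\tau_{\max}:=\max_{u\ne v}\tau(u,v)$. This number determines the depth at which networks become universal up to a constant factor.

**Corollary 2.** *Let $0<\varepsilon<1$. For every 1-Lipschitz map $F:\mathbb R^{V\times c}\to\mathbb R^{V\times c'}$, the map $(1-\varepsilon)F$ is a network with $2\lceil2304\,\tau_{\max}/\varepsilon^2\rceil$ one-hop layers. Conversely, if every such $(1-\varepsilon)F$ is a pointwise limit of networks with $L$ one-hop layers, then $L\ge\frac45(1-\varepsilon)^2\tau_{\max}$.*

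### 4.3 Shared Weights

The lower bounds apply in particular when all nodes use the same pointwise map. The upper bounds carry over to this case if the input contains node labels.

**Proposition 2.** *Let $\Phi$ be a network with $L$ layers, and let $\mathcal K$ be a compact set of inputs. Let $B>0$ bound the norms of all rows produced by its pointwise maps on $\mathcal K$. Suppose that $\ell:V\to\mathbb R$ satisfies $|\ell(x)-\ell(y)|\ge2B\sqrt{L+1}$ for $x\ne y$.*

*Then for every $\eta>0$ there is a network $\Psi$ with filters $I\oplus W_t$ such that $\|\Psi(\ell,f)-\Phi(f)\|\le\eta$ for $f\in\mathcal K$. Each pointwise map of $\Psi$ is a single ReLU network, shared by all nodes, whose weight matrices have operator norm at most one.*

For the linear network of Theorem 2, take $\mathcal K=\{0,\delta e_u\}$ and $B=\delta$ with $\delta$ small. Any distinct labels then suffice to approach sensitivity $1-\varepsilon$. Appendix D contains the proofs for Sections 4.2 and 4.3.

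## 5 Polynomial Filters

A filter of degree $K$, such as a Chebyshev filter [11], can be evaluated with $K$ rounds of communication. Its intermediate steps need not be nonexpansive. We now measure how much this freedom saves.

**Theorem 3.** *If a network with $D$ rounds has sensitivity $s$ from $u$ to $v$, then $D\ge\frac19s\sqrt{\tau(u,v)}$.*

**Theorem 4.** *Suppose that $A\succeq-(1-\gamma)I$ with $0<\gamma\le1$. Let $\rho\ge\sqrt{\tau(u,v)/\gamma}$ and $0<\varepsilon<1$. There is a linear network that maps $f$ to $(1-\varepsilon)f(u)e_v$ and uses at most*

$$
C\varepsilon^{-1}\rho\log^3(2\rho/\varepsilon)
$$

*rounds, where $C$ is an absolute constant.*

The proofs are in Appendices E and F. For a lazy diffusion we have $A\succeq0$, so we may take $\gamma=1$. On every such graph, the optimal number of rounds is the square root of the optimal one-hop depth, up to logarithmic factors.

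**Remark 3.** The spectral assumption cannot be dropped for general $A$. Let $A=\frac2n\mathbf 1\mathbf 1^T-I$. Its eigenvalues are $\pm1$, so every filter acts as a one-hop filter, and Theorem 1 requires order $\tau$ rounds. Moreover, feasibility gives $1=\operatorname{tr}([e_ve_v^T,A]N)\le2\|N\|_*/\sqrt n$, so $\tau\ge\sqrt n/2$ is unbounded.

## 6 Conclusion

For nonexpansive networks with one-hop linear aggregation, the transfer time determines the depth needed for sensitivity, mixing and universal approximation. It agrees with commute time on some standard bottlenecks and is exponentially smaller on binary trees.

The results have limits. They do not cover attention or other messages that depend jointly on both ends of an edge. They allow the width to grow with the graph, so they do not address the capacity of narrow networks. They also concern the existence of weights, and we make no claim that training finds them. We have not determined the optimal dependence on $\varepsilon$, or whether the logarithms in Theorem 4 are necessary.

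## Appendix A. The Proof of Proposition 1

For every feasible $N$ and every function $h$,

$$
h(v)-h(u)=\operatorname{tr}(h[A,N])=\operatorname{tr}([h,A]N).\tag{3}
$$

*Part 1.* Run the walk in stationarity with law $\pi$, indexed by $\mathbb Z$. Write vectors as $a=\sqrt\pi\,\alpha$ and $b=\sqrt\pi\,\beta$, and abbreviate $g(X_i)$ to $g_i$, and likewise for the other functions. By reversibility, $X_{i-1}$ and $X_{i+1}$ are independent and identically distributed given $X_i$. Hence

$$
\begin{aligned}
2a^T[h,A]b&=\mathbb E[\alpha_0\beta_1(g_{-1}-g_1)]+\mathbb E[\alpha_0\beta_1(g_0-g_2)]\\
&=-\mathbb E[\alpha_0\operatorname{Cov}(\beta_1,g_1\mid X_0)]+\mathbb E[\beta_1\operatorname{Cov}(\alpha_0,g_0\mid X_1)].
\end{aligned}
$$

We have $\mathbb E\operatorname{Var}(\beta_1\mid X_0)=\|b\|^2-\|Ab\|^2=\|Rb\|^2$. By Cauchy–Schwarz, the two bilinear forms on the last line are bounded by $\|a\|\|Rb\|$ and $\|Ra\|\|b\|$ respectively. Therefore $[h,A]=B_1R+RB_2$ with $\|B_i\|_{\rm op}\le\frac12$.

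Since $\|NR\|_*=\|RN\|_*$, equation (3) gives $|h(v)-h(u)|\le\|RN\|_*$. The function $g=\operatorname{dist}(u,\cdot)$ satisfies the variance condition, and for it $h(u)\le\frac12$ and $h(v)\ge\operatorname{dist}(u,v)-\frac12$.

*Part 2.* Let $\psi$ solve $\sum_yw_{xy}(\psi(x)-\psi(y))=(e_v-e_u)(x)$. Then $r:=\psi(v)-\psi(u)$ is the effective resistance, and $\operatorname{com}(u,v)=r\sum_xd_x$ by [8]. By the maximum principle, we may add a constant to $\psi$ so that $|\psi|\le r/2$.

Put $a=\sqrt d$, $b=\sqrt d\,\psi$ and $N=\frac12(ab^T-ba^T)$. The equation for $\psi$ says that $N$ is feasible. We have $Ra=0$ and $\|Rb\|^2\le2b^T(I-A)b=2r$. Thus

$$
\|RN\|_*^2=\tfrac14\|Rb\|^2\|a\|^2\le\tfrac12\operatorname{com}(u,v),\qquad\|N\|_*\le\|a\|\|b\|\le\tfrac12\operatorname{com}(u,v).
$$

*Part 3.* The matrix

$$
N=\sum_i\frac{e_{x_i}e_{x_{i+1}}^T-e_{x_{i+1}}e_{x_i}^T}{2A_{x_ix_{i+1}}}
$$

is feasible. It satisfies $\|RN\|_*\le\|N\|_*\le\sum_i1/A_{x_ix_{i+1}}$, and this sum is at least one. ∎

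*The table.* The first three rows follow from Parts 1 and 3, and Part 2 gives the upper bounds in the last two. For the complete graph, Part 1 with $g=\sqrt{n-1}\,e_v$ gives $\tau\ge(n-2)^2/(4(n-1))$.

For two cliques joined by the edge $xy$, feasibility forces $|N_{xy}|=m/2$. We also have $\|Ae_x\|^2,\|Ae_y\|^2\le1/(m-1)$. Taking the $(x,y)$ entry of

$$
N=R^2N+A^2NR^2+A^2NA^2
$$

for an optimal $N$ gives $m/2\le2\sqrt\tau+\tau/(m-1)$. Hence $\tau$ is at least a constant multiple of $m^2$.

## Appendix B. The Proof of Theorem 1

The following setup applies to filters of any degree. Fix inputs that differ only at $u$ and for which the ratio in Definition 1 equals $s>0$. It suffices to prove the bound for each such pair. Lemma 2 gives a linear network

$$
\Gamma=M_LW_L\cdots M_1W_1M_0
$$

and unit signals $a,b$, supported at $u,v$ respectively, with $\langle b,\Gamma a\rangle=s$. Define

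$$
z_1=M_0a,\qquad z_{t+1}=M_tW_tz_t,\qquad b_L=M_L^*b,\qquad b_{t-1}=M_{t-1}^*W_t^*b_t .
$$

All these signals have norm at most one, and $\langle b_t,W_tz_t\rangle=s$ for $1\le t\le L$.

**Lemma 3.** *Suppose that real matrices $Y_t$ satisfy $\langle b_t,[g,W_t]z_t\rangle=\operatorname{tr}([g,A]Y_t)$ for all functions $g$ on $V$. Let $Y=\sum_tY_t$. Then $N=(Y-Y^T)/(2s)$ is feasible.*

*Proof.* Multiplication by $g$ commutes with each $M_t$. For $t\ge2$ it follows that

$$
\langle b_t,W_tgz_t\rangle=\langle b_{t-1},gW_{t-1}z_{t-1}\rangle .
$$

The sum over $t$ therefore telescopes:

$$
\operatorname{tr}(g[A,Y])=\langle b_L,gW_Lz_L\rangle-\langle b_1,W_1gz_1\rangle=s\,(g(v)-g(u)).
$$

The last step uses the supports of $b_L$ and $z_1$. Thus $\operatorname{diag}[A,Y]=s(e_v-e_u)$. The symmetric part of $Y$ has an antisymmetric commutator with $A$, so it contributes nothing to the diagonal. ∎

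Now let $W_tz=zC_{0,t}+AzC_{1,t}$. The hypothesis of Lemma 3 holds with $Y_t=z_tC_{1,t}b_t^T$. Since $\|C_{1,t}\|_{\rm op}\le1$, we have $\|Y\|_*\le L$.

Apply Lemma 1 to each $W_t$ and to each $W_t^*$, and sum over $t$. Since $\|z_{L+1}\|\ge s$ and $\|W_1^*b_1\|\ge s$, we obtain

$$
\sum_t\|Rz_tC_{1,t}\|^2\le1-s^2,\qquad\sum_t\|Rb_tC_{1,t}^T\|^2\le1-s^2 .
$$

By Cauchy–Schwarz, both $\|RY\|_*$ and $\|RY^T\|_*$ are at most $\sqrt{L(1-s^2)}$. Consequently

$$
\tau\le\frac{L(1-s^2)}{s^2}+\frac Ls=\frac{L(1+s-s^2)}{s^2}\le\frac{5L}{4s^2}.\qquad∎
$$

## Appendix C. The Proof of Theorem 2

We use three lemmas. The first reduces the construction of a network to keeping track of mass.

**Lemma 4.** *Let $W_1,\dots,W_L$ be linear contractions between spaces of signals, and let $z_t$ be a signal in the domain of $W_t$. Let $\mu_0=e_u+r$, where $r\ge0$ and $\|r\|_1\le\xi$, and define*

$$
\mu_t=\mu_{t-1}+|W_tz_t|^2-|z_t|^2 .
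$$

*Suppose that $\mu_{t-1}\ge|z_t|^2$ for all $t$ and that $\mu_L(v)\ge1$. Then the maps $I\oplus W_t$, with one additional channel, can be interleaved with linear pointwise maps to give $f\mapsto\alpha f(u)e_v$ with $\alpha\ge1-2\xi$.*

*Proof.* If two signals have equal mass, a linear pointwise map sends one to the other. We may therefore send $\sqrt{\mu_{t-1}}$ to $(\sqrt{\mu_{t-1}-|z_t|^2},\,z_t)$, apply $I\oplus W_t$, and send the result to $\sqrt{\mu_t}$. The composition of these steps is an $n\times n$ contraction that sends $\sqrt{\mu_0}$ to $\sqrt{\mu_L}$.

Let $q$ be its row indexed by $v$, and let $\alpha=q(u)$. Then $\|q\|\le1$ and $\langle q+e_u,\sqrt{\mu_0}\rangle\ge2$. Cauchy–Schwarz gives $4\le(2+2\alpha)(1+\xi)$, so $\alpha\ge1-2\xi$. Finally, set the input to zero outside $u$ and the output to zero outside $v$. ∎

A *move* is a finite list of pairs $(y_k,t_k)\in\mathbb C^V\times\mathbb R$. It determines a filter and a signal,

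$$
W=\bigoplus_k\frac{I+it_kA}{\sqrt{1+t_k^2}},\qquad z=\Big(\sqrt{1+t_k^2}\,y_k\Big)_k .
$$

Its *cost* is $\|z\|^2$, and its *effect* is $|Wz|^2-|z|^2$. Expanding the squares shows that the effect equals

$$
\operatorname{diag}\Big(\Big[A,\ i\sum_kt_ky_ky_k^*\Big]+AQA-Q\Big),\qquad Q:=\sum_kt_k^2y_ky_k^* .\tag{4}
$$

Costs and effects add when lists are joined.

Fix $\beta>0$, and put $S:=(I-A^2+\beta I)^{1/2}$ and $\kappa:=6/\sqrt\beta$. The next lemma produces any prescribed commutator in (4).

**Lemma 5.** *Let $N$ be real and antisymmetric, and let $\nu=\|SN\|_*$. There is a move with $i\sum_kt_ky_ky_k^*=N$ and cost at most $\frac{37}{36}\kappa\nu$. Its matrix $Q$ is real and satisfies*

$$
\operatorname{tr}(SQS)=\nu/\kappa,\qquad\|SQ\|_*\le\nu/6 .
$$

*Proof.* Let $G=\kappa(N^TS^2N)^{1/2}$, so that $\operatorname{tr}G=\kappa\nu$. The matrices $G$ and $N$ have the same range, and we take inverses on that range. Operator monotonicity of the square root gives

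$$
G\succeq6(N^TN)^{1/2}\succeq\pm6iN .
$$

Thus the Hermitian matrix $H=-iG^{-1/2}NG^{-1/2}$ has norm at most $1/6$.

Write $H=\sum_kt_kw_kw_k^*$ in an orthonormal basis of the range, and put $y_k=G^{1/2}w_k$. Then

$$
\sum_ky_ky_k^*=G,\qquad i\sum_kt_ky_ky_k^*=N,\qquad Q=NG^{-1}N^T .
$$

Since $|t_k|\le1/6$, the cost is at most $\frac{37}{36}\kappa\nu$ and $\operatorname{tr}Q\le\kappa\nu/36$. Also,

$$
\operatorname{tr}(SQS)=\operatorname{tr}(G^{-1}N^TS^2N)=\nu/\kappa .
$$

Hence $\|SQ\|_*\le\|SQ^{1/2}\|\,\|Q^{1/2}\|\le\nu/6$. ∎

The remaining term $AQA-Q$ in (4) may be too large to treat as an error. It is, however, the sum of a smaller flow and a small loss.

**Lemma 6.** *For every real positive semidefinite $Q$, there is a real antisymmetric $N'$ such that*

$$
AQA-Q=[A,N']-SQS+\beta Q,\qquad\|SN'\|_*\le3\|SQ\|_* .
$$

*Proof.* Work in a real orthonormal eigenbasis of $A$. Let $\lambda_a$ and $\sigma_a>0$ be the eigenvalues of $A$ and $S$, so that $\lambda_a^2+\sigma_a^2=1+\beta$. Define the antisymmetric matrices

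$$
Z_{ab}=\frac{\sigma_a-\sigma_b}{\sigma_a+\sigma_b}Q_{ab},\qquad N'=-\tfrac12[A,Q]+\tfrac12(AZ+ZA).
$$

Using $\lambda_a^2-\lambda_b^2=\sigma_b^2-\sigma_a^2$, we find

$$
[A,N']_{ab}=-\tfrac12\big((\lambda_a-\lambda_b)^2+(\sigma_a-\sigma_b)^2\big)Q_{ab}=(\lambda_a\lambda_b+\sigma_a\sigma_b-1-\beta)Q_{ab}.
$$

This is the asserted identity. Comparing entries also gives

$$
SZ=SQ-2\int_0^\infty Se^{-tS}Qe^{-tS}S\,dt .
$$

The subtracted matrix is positive semidefinite and has trace $\operatorname{tr}(SQ)\le\|SQ\|_*$. Thus $\|SZ\|_*\le2\|SQ\|_*$. Since $A$ is a contraction that commutes with $S$, we conclude that $\|SN'\|_*\le\|SQ\|_*+\|SZ\|_*\le3\|SQ\|_*$. ∎

*Proof of Theorem 2.* Let $N_0$ attain the minimum in (1). Put $\delta=\varepsilon/4$ and $\beta=\delta^2/\tau$. The matrices $S$ and $R+\sqrt\beta I$ commute, and $S\preceq R+\sqrt\beta I$. Therefore

$$
\nu:=\|SN_0\|_*\le\|RN_0\|_*+\sqrt\beta\,\|N_0\|_*\le2\sqrt\tau .
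$$

Given $N_j$, apply Lemma 5 to obtain a move with matrix $Q_j$. Apply Lemma 6 to $Q_j$, and put $N_{j+1}=-N'$. Then $\|SN_{j+1}\|_*\le\frac12\|SN_j\|_*$. By (4), the effect of the $j$th move is at least

$$
\partial N_j-\partial N_{j+1}-\operatorname{diag}(SQ_jS).
$$

Join the moves with $0\le j<J$. The resulting effect $E$ satisfies

$$
E\ge e_v-e_u-r_0,\qquad r_0:=|\partial N_J|+\sum_{j<J}\operatorname{diag}(SQ_jS)\ge0 .
$$

Since $S$ is invertible, $N_J\to0$. For large $J$ we thus have

$$
\|r_0\|_1\le3\nu/\kappa\le\delta,\qquad\text{total cost}\le3\kappa\nu\le36\tau/\delta .
$$

Scaling $y_k$ by $\sqrt c$ multiplies its cost and its effect by $c$. By Carathéodory's theorem for cones in $\mathbb R^{n+1}$, a move with at most $n+1$ pairs has the same total cost and effect. Let $W$ and $z$ be its filter and signal.

Apply Lemma 4 with $W_t=W$, $z_t=z/\sqrt L$ and $\mu_0=e_u+r_0+|z|^2/L$. Its hypotheses hold because

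$$
\mu_t=\mu_0+\frac tLE\ \ge\ \Big(1-\frac tL\Big)(e_u+r_0)+\frac tLe_v+\frac{|z|^2}L .
$$

Since $L\ge36\tau/\delta^2$, we may take $\xi=2\delta$. This gives $\alpha\ge1-4\delta=1-\varepsilon$, and we scale the output down to obtain equality. The number of real channels is at most $2(n+1)+1$. ∎

## Appendix D. The Proofs of Corollaries 1 and 2 and Proposition 2

*Proof of Corollary 1.* Fix $f,a,b$ for which the ratio defining the mixing equals $m$. The mixed difference divided by $\|a\|$ can be written both as $p_1-p_2$ and as $q_1-q_2$. Here each $p_i$ is a normalized response to a change at $u$, and each $q_j$ is a normalized response to a change at $v$. Since $m^2=\langle p_1-p_2,q_1-q_2\rangle$, some pair satisfies $|\langle p_i,q_j\rangle|\ge m^2/4$.

By Lemma 2, $p_i=\Gamma a/\|a\|$ and $q_j=\Gamma'b/\|b\|$ for linear networks $\Gamma,\Gamma'$ with $L$ layers. The network $(\Gamma')^*\Gamma$ has $2L$ layers and sensitivity at least $m^2/4$. Theorem 1 gives $L\ge m^4\tau/40$.

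For the second claim, use Theorem 2 with $\varepsilon=1/2$ to bring $f(u)/2$ to $v$, and keep $f(v)/2$ in a separate channel. Output $|f(u)-f(v)|/(2\sqrt2)$ at $v$ and zero elsewhere. The choice $f=0$, $a=e_u$, $b=e_v$ gives the ratio $1/\sqrt2$. ∎

*Proof of Corollary 2.* Fix a root, and let $\alpha=1-\varepsilon/2$. Use Theorem 2 to send each input coordinate of each other node to the root, multiplied by $\alpha$. Run these transfers in separate channels, all with $\lceil2304\,\tau_{\max}/\varepsilon^2\rceil$ layers. The root keeps its own input and scales it by $\alpha$. Direct sums of contractions are contractions, so this is a network, and the root now holds $\alpha f$.

At the root, apply the 1-Lipschitz map $y\mapsto\alpha F(y/\alpha)$. Send each output coordinate to its destination in the same way. The result is $\alpha^2F(f)$. Since $\alpha^2\ge1-\varepsilon$, it can be scaled down to $(1-\varepsilon)F(f)$.

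For the converse, choose $u,v$ attaining $\tau_{\max}$, and let $F$ copy one input coordinate at $u$ to one output coordinate at $v$. The approximating networks have sensitivities with limit inferior at least $1-\varepsilon$, and Theorem 1 applies. ∎

*Proof of Proposition 2.* We use the following theorem from [14, 19]. For all $d$ and $m$, ReLU networks whose weight matrices have operator norm at most one are dense, uniformly on compact sets, in the 1-Lipschitz maps from $\mathbb R^d$ to $\mathbb R^m$.

Put $c_t=\sqrt{1-t/(L+1)}$. For $0\le t\le L$, define

$$
\psi_t(c_t\ell(x),y)=(c_{t+1}\ell(x),\varphi_{t,x}(y)),
$$

where $y$ ranges over the compact set of rows that enter $\varphi_{t,x}$ on $\mathcal K$. This map is 1-Lipschitz for fixed $x$. For $x\ne x'$, the squared distance between outputs is at most

$$
c_{t+1}^2|\ell(x)-\ell(x')|^2+4B^2\le c_t^2|\ell(x)-\ell(x')|^2 .
$$

So $\psi_t$ is 1-Lipschitz on its domain, and Kirszbraun's theorem extends it to the whole space.

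Approximate each $\psi_t$ on its domain to within $\eta/((L+1)\sqrt n)$ by a ReLU network as above. Pass the label channel through every filter unchanged, and discard it at the end. All maps are nonexpansive, so the $L+1$ errors add up to at most $\eta$. ∎

## Appendix E. The Proof of Theorem 3

We use the setup of Appendix B. Consider one layer, with polynomial $p$ of degree $K\ge1$ and signals $z=z_t$ and $b=b_t$. Layers of degree zero contribute $Y_t=0$. Let

$$
p^{[1]}(\lambda,\mu):=\frac{p(\lambda)-p(\mu)}{\lambda-\mu},
$$

which is a polynomial of degree less than $K$ in each variable. In an eigenbasis of $A$, write $\hat z_a$ and $\hat b_a$ for the rows of $z$ and $b$, and set

$$
(Y_t)_{ca}=\hat z_c\,p^{[1]}(\lambda_c,\lambda_a)\,\hat b_a^T .
$$

Since $[g,A]_{ac}=g_{ac}(\lambda_c-\lambda_a)$, this matrix satisfies the hypothesis of Lemma 3.

Write $\lambda=\cos\theta$ and $\xi=\cos\phi$ with $\theta,\phi\in[0,\pi]$, and let $x=|\theta-\phi|$. We apply the inequalities of Bernstein and Markov to the scalar polynomials $yp(\cdot)y'^T$ with $y,y'$ unit vectors. They give

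$$
\|p(\lambda)-p(\xi)\|_{\rm op}\le\min(2,Kx),\qquad\|p^{[1]}(\lambda,\xi)\|_{\rm op}\le K^2 .
$$

The identity $|\lambda-\xi|=2\sin\frac{\theta+\phi}2\sin\frac x2$ shows that $|\lambda-\xi|\ge x\sin\theta/\pi$ and $|\lambda-\xi|\ge2x^2/\pi^2$. With $d\omega(\xi)=d\phi/\pi$, it follows that

$$
(1-\lambda^2)\int\|p^{[1]}(\lambda,\xi)\|_{\rm op}^2\,d\omega\le2\pi\int_0^\infty\min(K^2,4/x^2)\,dx=8\pi K,
$$

$$
\int\|p^{[1]}(\lambda,\xi)\|_{\rm op}^2\,d\omega\le\frac2\pi\int_0^\infty\min(K^4,\pi^4/x^4)\,dx=\frac83K^3 .
$$

Let $T_k$ be the Chebyshev polynomials, and let $\Lambda(\xi,\mu)=1+2\sum_{k=1}^{K-1}T_k(\xi)T_k(\mu)$. This kernel reproduces polynomials of degree less than $K$ in $L^2(\omega)$, and $\int\Lambda(\xi,\mu)^2d\omega(\xi)\le2K$. Therefore

$$
Y_t=\int F_\xi G_\xi^T\,d\omega(\xi),
$$

where $F_\xi$ has rows $\hat z_c\,p^{[1]}(\lambda_c,\xi)$ and $G_\xi$ has rows $\Lambda(\xi,\lambda_a)\hat b_a$. Since $\|z\|,\|b\|\le1$, Cauchy–Schwarz yields

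$$
\|RY_t\|_*\le\sqrt{16\pi}\,K\le8K,\qquad\|Y_t\|_*\le\sqrt{16/3}\,K^2\le3K^2 .
$$

Exchanging $z$ and $b$ and transposing $p$ gives $\|RY_t^T\|_*\le8K$. Summing over layers and applying Lemma 3, we get

$$
\tau\le\frac{64D^2}{s^2}+\frac{3D^2}s\le\frac{81D^2}{s^2}.\qquad∎
$$

## Appendix F. The Proof of Theorem 4

We split an optimal flow into dyadic spectral bands. Each band is moved by a unitary Cayley filter, as used in [17], and the filters are then replaced by polynomials.

*Splitting the flow.* Let $\mathcal L=I-A$, so that $R^2\succeq\gamma\mathcal L$. Let $J=\lceil\log_2\rho\rceil$, and let $\Pi_j$ be the spectral projection of $\mathcal L$ for the interval $[0,2\cdot4^{-j}]$. For an optimal $N$, put

$$
N_j=\Pi_jN\Pi_j-\Pi_{j+1}N\Pi_{j+1}\quad(0\le j<J),\qquad N_J=\Pi_JN\Pi_J .
$$

These matrices are antisymmetric and sum to $N$. For $j<J$, we have $R^2\succeq\gamma4^{-j}/2$ on the range of $\Pi_j-\Pi_{j+1}$. Hence

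$$
\|N_j\|_*\le2\|(\Pi_j-\Pi_{j+1})N\|_*\le2\sqrt{2/\gamma}\;2^j\|RN\|_*\le3\cdot2^j\rho .
$$

The final bound also holds for $j=J$, since $\|N_J\|_*\le\tau\le\rho^2\le2^J\rho$.

*Moving one band.* For real $\theta$, the matrix $U_\theta=(I-i\theta\mathcal L)(I+i\theta\mathcal L)^{-1}$ is unitary. If $z=(I+i\theta\mathcal L)y$, then

$$
|U_\theta z|^2-|z|^2=\operatorname{diag}[A,2i\theta yy^*].
$$

Write $N_j=i\sum_kc_kw_kw_k^*$, with nonzero real $c_k$ and orthonormal $w_k$ in the range of $\Pi_j$. Take

$$
\theta_k=4^j\operatorname{sign}c_k,\qquad y_k=\sqrt{|c_k|/(2\cdot4^j)}\;w_k .
$$

The direct sum over $k$ gives a unitary map and a signal. Their input mass $a_j$ and output mass $b_j$ satisfy $b_j-a_j=\partial N_j$. Since $4^j\mathcal L\preceq2I$ on the range of $\Pi_j$,

$$
\|a_j\|_1=\|b_j\|_1\le\frac{5\|N_j\|_*}{2\cdot4^j}\le8\rho\,2^{-j}.
$$

*The schedule.* Let $m$ be the least multiple of $2^J$ that is at least $64(J+1)\rho/\varepsilon$. At step $t=1,\dots,m$, apply in turn the operation for each $j\le J$ such that $2^j$ divides $t$, with its signal scaled by $\sqrt{2^j/m}$. Start from the mass

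$$
\mu_0=e_u+\sum_j\frac{2^j}m(a_j+b_j).
$$

At any moment during step $t$, band $j$ has been moved with total weight $(t-r_j)/m$ for some $0\le r_j\le2^j$. The current mass is therefore

$$
\mu_0+\frac tm(e_v-e_u)-\sum_j\frac{r_j}m(b_j-a_j)\ \ge\ \sum_j\frac{2^j}ma_j .
$$

The final mass is $\mu_0+e_v-e_u\ge e_v$. Lemma 4 thus applies with $\xi=16(J+1)\rho/m\le\varepsilon/4$. It gives the map $f\mapsto\alpha f(u)e_v$ with $\alpha\ge1-\varepsilon/2$, using at most $2m$ unitary operations.

*Polynomial approximation.* Let $|\theta|=4^j$. As a function of an eigenvalue $\lambda$ of $A$,

$$
U_\theta(\lambda)=-1+\frac2{1+i\theta(1-\lambda)},
$$

which has its pole at $w=1-i/\theta$. The function

$$
q(\lambda)=-1+\frac{2\big(1-T_{K+1}(\lambda)/T_{K+1}(w)\big)}{1+i\theta(1-\lambda)}
$$

is a polynomial of degree at most $K$, and $|q-U_\theta|\le2/|T_{K+1}(w)|$ on $[-1,1]$.

Write $w=(\zeta+\zeta^{-1})/2$ with $|\zeta|\ge1$. Then

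$$
|\zeta|+|\zeta|^{-1}=|w-1|+|w+1|\ge2+4^{-j},
$$

so $|\zeta|\ge1+2^{-j}$. Also, $|T_{K+1}(w)|\ge(|\zeta|^{K+1}-1)/2$. Hence the error is at most $\eta:=\varepsilon/(8m)$ for some $K=O(2^j\log(1/\eta))$. The polynomial $q/(1+\eta)$ is bounded by one on $[-1,1]$ and lies within $2\eta$ of $U_\theta$ there.

Replacing every unitary operation in this way gives a network and changes $\alpha$ by at most $4m\eta=\varepsilon/2$. We scale the output to obtain the factor $1-\varepsilon$. The number of rounds is

$$
\sum_{j=0}^J\frac m{2^j}\,O\big(2^j\log(m/\varepsilon)\big)=O\big(\varepsilon^{-1}\rho\log^3(2\rho/\varepsilon)\big).\qquad∎
$$
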